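\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\smpi}{{\sc SMPI}}
\newcommand{\smti}{{\sc SMTI}}
\newcommand{\minicr}{{\sc Min-ICR}}
\newcommand{\minicrx}{{\sc Min-ICR-Exact}}
\newcommand{\alg}{{\sc Trial-and-Cut}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mod}{\mathcal{M}}

\begin{document}
\title{\bf Online Interviewing under Bounded Uncertainty: Certifying Stability for Almost All Agents with Near-Linearly Many Interviews}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a matching market often start with partially ordered preferences and refine them through costly \emph{interviews}. Consider $n$ men and $n$ women, and suppose that every candidate on every list is incomparable with fewer than $d$ others, as happens when ties have size at most $d$. An offline scheduler, who knows the true preferences, can then certify a stable matching with fewer than $2dn$ interviews. We ask how close an online strategy can come to this bound.

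We give a deterministic polynomial-time strategy that, for any $0<\eps<1$, conducts $O(dn\,\eps^{-1}\log^2 n)$ interviews and returns a matching that is super-stable once at most $\eps n$ agents are removed from the market. It uses $O(\eps^{-1}\log^2 n)$ rounds, and no agent attends more than $O(d\,\eps^{-2}\log^2 n)$ interviews. The guarantee holds for all true preferences, with no correlation or distributional assumption. For fixed $\eps\le 1/4$ and all $d\ge2$, the total is within a factor $O(\log^2 n)$ of the worst-case offline cost.

We also show that a deterministic strategy cannot achieve this without removing agents. It needs $\Omega(n^{1.049})$ interviews to reach a super-stable matching, even if the women know their preferences and the men's ties have size two, so that $2n$ interviews always suffice offline.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In a \emph{two-sided matching market}, such as the one that assigns medical residents to hospitals, each agent ranks candidates from the other side. The central goal is a \emph{stable} matching, in which no two agents would rather be with each other than with their partners. When the rankings are known, the Gale--Shapley algorithm finds such a matching efficiently~\cite{GS62}.

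In practice the rankings have to be learned. Rastegari, Condon, Immorlica and Leyton-Brown~\cite{RCIL13} model this by giving each agent a partial order over its candidates. An \emph{interview} involves one agent from each side, and every agent can rank the candidates that it has interviewed. Interviewing may stop once some matching is \emph{super-stable}, that is, stable however the remaining uncertainty is resolved.

Rastegari, Goldberg and Manlove~\cite{RGM16} studied the \emph{offline} version of this problem, where the scheduler knows the true preferences in advance. They proved that minimizing the number of interviews is NP-hard even for ties of size three. Their purpose was to supply a benchmark for \emph{online} strategies, which must choose each interview from the outcomes of earlier ones, and they left the design of such strategies as the main direction for further work. They also asked for schedules that share the interviews fairly, and for results on many-to-one markets.

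The difficulty is already present when agents know almost everything. Suppose that there are $n$ agents on each side and that every list is known up to ties of size two. The offline scheduler picks a stable matching and has each agent resolve the one tie that contains its partner, which takes at most $3n$ interviews. An online strategy does not know which tie that is. If it runs the Gale--Shapley algorithm and lets each man resolve his ties as he reaches them, it may conduct $\Theta(n^2)$ interviews. If it guesses a matching and checks it, one wrong guess can start a chain of rejections that moves the agents far from the ties they have just resolved. It is therefore unclear whether even very accurate prior knowledge helps an online strategy in the worst case.

We show that it does, provided that a small fraction of the agents may be set aside. Say that a market has \emph{uncertainty at most $d$} if each candidate on each list is incomparable with fewer than $d$ others. For such markets we give a deterministic strategy that conducts $O(dn\,\eps^{-1}\log^2n)$ interviews and finds a matching that is super-stable after at most $\eps n$ agents, chosen by the strategy, are removed (Theorem~\ref{thm:main}). Among the remaining agents there is no blocking pair at all. For $d\ge2$ and $\eps\le1/4$ this task can require $\Omega(dn)$ interviews even offline. The strategy is also fair: for fixed $d$ and $\eps$, every agent attends $O(\log^2n)$ interviews. The bound on the total extends to many-to-one markets (Corollary~\ref{cor:hr}). For ties of unbounded size it holds with $dn$ replaced by $n$ plus a worst-case cost of verifying one matching (Theorem~\ref{thm:ties}).

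The strategy repeatedly proposes a trial matching, chosen so that no pair ever blocks two trials. After a few trials, each agent on one side discards the candidates below its median trial partner. This halves the number of uninterviewed pairs still under consideration, and it changes the set of matched agents only slightly.

We also prove that some relaxation is necessary for deterministic strategies. With ties of size two on one side only, reaching a super-stable matching of the whole market takes $\Omega(n^{1.049})$ interviews, although $2n$ suffice offline for every true profile (Theorem~\ref{thm:lower}). Thus for ties of size two the worst-case costs of deterministic online and of offline interviewing differ by a polynomial factor, and the factor drops to $O(\log^2 n)$ when a small constant fraction of the agents may be removed. Note that our upper bounds are comparisons with the \emph{worst-case} offline cost. They are not competitive ratios against the optimum for each individual profile.

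\paragraph{Related work}
Earlier online guarantees in this model need special initial information. In~\cite{RCIL13} an optimal policy is given for markets in which all agents on one side start with the same indifference classes. Bampis et al.~\cite{BDEMST24} give a $1$-competitive strategy when one side's preferences are fully known and the other side's are entirely unknown. Drummond and Boutilier~\cite{DB14} give heuristics and evaluate them experimentally. We know of no earlier subquadratic worst-case bound for arbitrary lists with ties of size two, even when $\eps n$ agents may be removed.

In models with random utilities, Ashlagi et al.~\cite{ACRS25} and Babaioff et al.~\cite{BGR26} need only a few interviews per agent. They aim for interim stability, under which a candidate who has not been interviewed is judged by expected value. With no prior information, finding a stable matching requires $\Omega(n^2)$ bits of communication~\cite{GNOR19}. Learning a stable matching from trials, each of which reveals one blocking pair, is studied in~\cite{BCZ13,EGK20}.

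Removing agents in order to obtain a super-stable matching was studied, without interviews, by Kamiyama~\cite{Kam24}. Distributed algorithms use a different relaxation, which bounds the number of blocking pairs~\cite{FKPS10,OR15,CC26}. Our relaxation leaves at most $\eps n^2$ blocking pairs in the original market and also confines them to pairs that involve a removed agent.

Several of our tools are borrowed. Querying the certificate of a hypothetical input, round after round, goes back to Blum and Impagliazzo~\cite{BI87}. The median rule is suggested by the median stable matchings of Teo and Sethuraman~\cite{TS98}, and Lemma~\ref{lem:count} is an approximate form of a duality argument of Roth, Rothblum and Vande Vate~\cite{RRV93}. Our lower bound makes the Gale--Shapley algorithm carry out a computation, in the spirit of Mayr and Subramanian~\cite{MS92}, and analyses it with the switching flows of Dohrau et al.~\cite{DGKMW17}.

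Section~\ref{sec:defs} makes the model precise and closes with an outline of the rest of the paper.

\section{Preliminary definitions and results}
\label{sec:defs}
\subsection{\smpi, \smti, and stability}
We follow the terminology of~\cite{RGM16}. An instance $I$ of the \emph{Stable Marriage problem with Partially ordered preferences and Incomplete lists} (\smpi) has $n\ge2$ men, $n$ women and a set $E$ of acceptable (man, woman) pairs. Each agent $a$ has a strict partial order $p_a$ over its \emph{candidates}, the agents with whom it forms an acceptable pair. The instance has \emph{uncertainty at most $d$} if, in every $p_a$, each candidate is incomparable with fewer than $d$ others. In the special case \smti, each $p_a$ is a ranked sequence of \emph{ties}, and uncertainty at most $d$ means that ties have size at most $d$.

Each agent also has a \emph{true} strict order $\succ_a$ that extends $p_a$. We apply $\succ_a$ both to the candidates of $a$ and to the pairs containing $a$. A \emph{matching} $\mu$ is a set of disjoint acceptable pairs, and $\mu(a)$ denotes the partner of $a$. A pair outside $\mu$ \emph{blocks} $\mu$ if neither member has a partner whom it prefers to the other member. For $H\subseteq E$, a matching $\mu\subseteq H$ is \emph{stable in $H$} if no pair of $H$ blocks it. These terms refer to the true orders unless we name another strict profile.

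We use two classical facts. A stable matching of $H$ exists and is found by the Gale--Shapley algorithm, whatever the order of proposals~\cite{GS62}. All stable matchings of $H$ match the same set of agents~\cite{GS85}, and we denote this set by $S(H)$.

\subsection{Interviews and strategies}
An \emph{interview} is an acceptable pair. At any time, the \emph{knowledge} of $a$ is the transitive closure of $p_a$ together with the restriction of $\succ_a$ to the candidates that $a$ has interviewed. A pair outside $\mu$ is a \emph{very weak blocking pair} if neither member has a partner whom it knows to be better than the other member. Every blocking pair is a very weak blocking pair. A matching with no very weak blocking pair is \emph{super-stable}~\cite{Irv94}. Such a matching is stable under every strict profile that extends the agents' knowledge.

\begin{definition}
A matching $\mu$ is \emph{$\eps$-super-stable} if there is a set $X$ of at most $\eps n$ agents, all unmatched in $\mu$, such that every very weak blocking pair contains a member of $X$. In other words, $\mu$ is a super-stable matching of the market with $X$ removed.
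\end{definition}

An \emph{online strategy} is given $I$ and sees the outcome of each interview it conducts. A \emph{round} is a set of interviews chosen together, before any of their outcomes is seen. An \emph{offline} scheduler is also given the true orders. In~\cite{RGM16}, the offline problem of minimizing the number of interviews is called \minicr\ when any super-stable matching will do, and \minicrx\ when the matching is prescribed. The worst-case offline cost is easy to determine up to a constant factor.

\begin{proposition}\label{prop:offline}
If $I$ has uncertainty at most $d$, then any stable matching can be made super-stable with at most $(2d-1)n$ interviews. If $d$ divides $n$, there is such an instance in which no matching is $\eps$-super-stable before $(d-1-\eps d)n$ interviews have taken place.
\end{proposition}
\begin{proof}
Let each matched agent interview its partner and the candidates incomparable with its partner. This takes at most $n+2n(d-1)$ interviews. Every pair outside the matching has a member who prefers its partner, and that member now knows it.

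For the second claim, take disjoint complete markets of $d$ men and $d$ women, with every $p_a$ empty. A pair that is neither matched nor interviewed is a very weak blocking pair. Of the $dn$ pairs, at most $n$ are matched and at most $\eps dn$ meet $X$.
\end{proof}

Section~\ref{sec:lower} proves the lower bound for super-stability of the whole market. Section~\ref{sec:upper}, which can be read independently, presents the online strategy and its extensions. Section~\ref{sec:conc} lists open problems.

\section{Lower bound results}
\label{sec:lower}
We build a market whose set of matched agents encodes a Boolean function of the hidden tie-breaks. The function is obtained by repeatedly composing a function $f$ of $64$ bits with itself. Evaluating $f$ takes at least $38$ queries, but its bits can be grouped into $32$ pairs so that the two bits of a pair are computed by the same agents, one after the other. Each composition therefore multiplies the number of interviews by $38$ and the number of agents by only about $32$.

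\subsection{A routing network}
A \emph{network} is a loopless directed multigraph in which each vertex has an ordered list of its outgoing arcs. A token that arrives at a vertex leaves along the first unused arc of the list. A \emph{switch} is a pair of consecutive arcs in a list whose order is given by a hidden bit.

Our network has a start vertex $s$, two output vertices $o_0,o_1$, and a ring of vertices $v_1,\dots,v_{32}$, with indices taken modulo $32$. The arcs of $s$ lead to $v_2,v_4,\dots,v_{32},o_0$, in this order. The list of $v_i$ consists of switch $0$ followed by switch $1$, with hidden bits $x_i^0$ and $x_i^1$. Each switch has a \emph{backward} arc, which leads to $v_{i-1}$, and a \emph{forward} arc.
\begin{itemize}
\item For odd $i$, the forward arcs of switches $0$ and $1$ lead to $v_{i+1}$ and $o_1$ respectively. The forward arc comes first if and only if the bit is $1$.
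\item For even $i$, they lead to $s$ and $v_{i+1}$ respectively. The forward arc comes first if and only if the bit is $0$.
\end{itemize}

A \emph{level sequence} is a cyclic sequence $h_1,\dots,h_{32}\in\{0,1\}$ with the following property. If $x_i^{h_i}=0$ then $h_{i+1}=h_i$. If $x_i^{h_i}=1$ then $h_{i+1}=1$ for odd $i$ and $h_{i+1}=0$ for even $i$. Each map $h_i\mapsto h_{i+1}$ is monotone, so their composition has a fixed point and a level sequence exists. If $x_i^{h_i}=1$ and yet $h_{i+1}=h_i$, we call $i$ a \emph{peak} when it is odd and a \emph{trough} when it is even.

\begin{lemma}\label{lem:ring}
Fix any level sequence. A token started at $s$ reaches $o_1$ if the sequence has both a peak and a trough, and reaches $o_0$ otherwise.
\end{lemma}
\begin{proof}
Let $\rho_i=1$ if the first peak or trough at or after $i$, in cyclic order, is a trough. Let $\rho_i=0$ otherwise, including when there is none. Then $\rho_i<\rho_{i+1}$ only at peaks and $\rho_i>\rho_{i+1}$ only at troughs. These two kinds of change occur equally often, say $k$ times each, and $k>0$ if and only if there is both a peak and a trough.

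Let $e_i=1$ for even $i$ and $e_i=0$ for odd $i$. Let $A$ be the set consisting of the first $\alpha_i$ forward arcs and the first $\beta_i$ backward arcs of each $v_i$, where
\[
\alpha_i=h_{i+1}+\rho_{i+1}-\rho_i+e_i,\qquad \beta_i=h_i+\rho_i .
\]
The possible values of $(\alpha_i,\beta_i)$ are as follows.
\[
\begin{array}{l|ccc}
 & x_i^{h_i}=0 & h_{i+1}\ne h_i & \text{peak or trough}\\\hline
i\text{ odd} & (h_i,\;h_i+\rho_i) & (1,\;\rho_i) & (1+\rho_{i+1},\;1)\\
i\text{ even} & (h_i+1,\;h_i+\rho_i) & (1,\;1+\rho_i) & (\rho_{i+1},\;1)
\end{array}
\]
In each case the chosen arcs form a prefix of the list of $v_i$, and exactly $h_{i+1}$ of them lead to $v_{i+1}$. Altogether $k$ of them lead to $o_1$ and $16-k$ lead to $s$. Add to $A$ the first $16$ arcs of $s$, and also its last arc if $k=0$.

The number of arcs of $A$ entering $v_i$ is $h_i+\beta_{i+1}+e_i=\alpha_i+\beta_i$, which is the number leaving it. At $s$, more arcs of $A$ leave than enter. Since $A$ contains a prefix of every list, it follows by induction that the token always finds an unused arc and that this arc is in $A$. No arc is used twice, so the token reaches an output. The only output entered by $A$ is $o_1$ if $k>0$ and $o_0$ if $k=0$.
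\end{proof}

Let $f(x)$ be the index of the output reached. Let $F_0$ be the identity function on one bit, and let $F_{L+1}$ be $f$ applied to $64$ copies of $F_L$ on disjoint blocks of bits. We say that a function \emph{needs $t$ queries} if an adversary can answer any $t-1$ adaptive queries to its bits so that both values of the function remain possible.

\begin{lemma}\label{lem:queries}
$F_L$ needs $38^L$ queries.
\end{lemma}
\begin{proof}
We first show that $f$ needs $38$ queries. We may assume that no bit is queried twice. Answer the first $15$ queries with $0$. The map $x_i^h\mapsto x_{i+1}^{1-h}$ exchanges peaks with troughs and so preserves $f$. Hence we may assume that at least $8$ of these queries were to bits with superscript $0$.

The $16$ sets $\{x_k^1,x_{k+1}^1,x_{k+3}^0,x_{k+4}^0\}$ with $k$ odd are disjoint, so one of them contains no queried bit. Fix this $k$ and set $x_{k+1}^1=1$. Call the $30$ bits
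\[
x_{k+3}^0,\;x_{k+4}^0,\;x_{k+5}^1,\;x_{k+6}^1,\;\dots,\;x_{k+32}^1
\]
\emph{relevant}, and set all remaining bits to $0$. Then $h_{k+2}=h_{k+3}=h_{k+4}=0$. The only possible trough is $k+3$, and the level can rise only at $k+4$. By Lemma~\ref{lem:ring}, $f$ equals
\[
x_{k+3}^0\wedge x_{k+4}^0\wedge\neg x_{k+5}^1\wedge\bigl(x_{k+6}^1\vee(\neg x_{k+7}^1\wedge(\cdots\vee(\neg x_{k+31}^1\wedge x_{k+32}^1)\cdots))\bigr).
\]
Each relevant bit occurs once in this formula. Answer a query to a relevant bit with the value that is neutral for the connective directly above it in the current formula. The earlier answers were of this kind. What remains is always a formula containing each unqueried relevant bit once, so it is not constant until all $30$ have been queried. At least $8$ of the first $15$ queries were not to relevant bits, which gives $38$.

The rest is the standard composition argument (see, e.g., \cite{Tal13}). Suppose that $F_L$ needs $t$ queries. In each block of $F_{L+1}$, answer the first $t-1$ queries with the adversary for $F_L$. At the $t$-th, fix the block so that it takes the value chosen by the adversary for $f$. After fewer than $38t$ queries at most $37$ blocks are fixed, and each other block can still take either value.
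\end{proof}

\subsection{From networks to markets}
The role of the token will be played by the one free man in a run of the man-proposing Gale--Shapley algorithm.

\begin{definition}
A \emph{module} for a Boolean function $g$ is a market with the following properties.
\begin{enumerate}[(i)]
\item The women's lists are strict. The men's lists contain one tie of size two for each input bit of $g$ and are otherwise strict. The input $x$ specifies the true orders within these ties.
\item Each woman has a \emph{resident}, a man whom she ranks last and who ranks her strictly first. There are three further men, the \emph{visitors}. Three of the residents are designated as \emph{leavers} $\ell_0,\ell_1,\ell_*$.
\item Let each woman hold her resident. Release the visitors one at a time, in order, and each time run the Gale--Shapley algorithm until a man exhausts his list and \emph{leaves}. For every $x$, the men who leave are $\ell_{g(x)},\ell_{1-g(x)},\ell_*$, in this order, and at the end every woman holds her first choice.
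\end{enumerate}
\end{definition}

Once a module has finished, its agents can be used again. To avoid listing a pair twice we apply the packing theorem of Sauer and Spencer~\cite{SS78}: if two graphs on $N$ vertices have maximum degrees $\Delta_1,\Delta_2$ with $2\Delta_1\Delta_2<N$, then some bijection between their vertex sets maps no edge to an edge.

\begin{lemma}\label{lem:share}
Let $\Mod$ and $\Mod'$ be modules with $N$ women each and lists of length at most $\lambda$, where $N>8\lambda^2$. They can be merged into a market with $N$ women, the same ties, lists of length at most $2\lambda$, and the residents of $\Mod$ as its residents, so that the following holds. If the visitors of $\Mod$ are released first and those of $\Mod'$ afterwards, then men leave exactly as in the separate modules, and at the end every woman holds her first choice.
\end{lemma}
\begin{proof}
Join two women of $\Mod$ if one lists the first choice of the other. Join two women of $\Mod'$ if one lists the resident of the other. Both graphs have maximum degree at most $2\lambda$, so there is a bijection $\pi$ that maps no edge to an edge.

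Identify each woman $w$ with $\pi(w)$, and her first choice in $\Mod$ with the resident of $\pi(w)$. Concatenate the lists of identified agents, writing their common entry once. A man puts his $\Mod$-part first, and a woman puts her $\Mod'$-part first. By the choice of $\pi$, no list has a repeated entry.

While the visitors of $\Mod$ are processed, no identified man exhausts his $\Mod$-part, so the run is that of $\Mod$. It ends in the initial state of $\Mod'$. From then on, every proposal from the $\Mod$-part of a list is rejected, because each woman holds a man at least as good as her first choice in $\Mod$. Apart from such proposals, the rest of the run is that of $\Mod'$.
\end{proof}

\begin{lemma}\label{lem:module}
For every $L\ge0$ there is a module for $F_L$ with $O(32^L)$ women.
\end{lemma}
\begin{proof}
For $L=0$, take women $w_0,w_1,w_*$ with residents $\ell_0,\ell_1,\ell_*$. The first visitor lists the tie $(w_0,w_1)$, and the bit is the index of his true favourite. The second visitor lists only $w_0$, who prefers him to the first, and the third lists only $w_*$. This is a module for $F_0$. Add isolated woman--resident pairs until there are $N_0$ women, for a constant $N_0$ fixed below. We pass from $L$ to $L+1$ in three steps.

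\emph{Completing the network.} We add to the network a vertex $z$, three \emph{entries} (arcs with no tail) and three \emph{exits} (arcs with no head). The entries lead to $s$, $o_0$ and $z$. The list of $o_0$ begins with exit $0$ and an arc to $o_1$, and the list of $o_1$ begins with exit $1$. Append at least one arc to $z$ to the list of each other vertex, and add arcs out of $z$, so that each other vertex has equal in-degree and out-degree. Put exit $*$ last on the list of $z$. Then $z$ is balanced as well.

Send tokens through the three entries in turn. By Lemma~\ref{lem:ring} the first takes exit $f(x)$, and then the second takes exit $1-f(x)$. As all vertices are balanced, the third cannot get stuck, so it takes exit $*$. At that moment all arcs out of $z$ have been used, and hence so have all arcs into $z$. These include the last arc of every other list, so every arc has been used.

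\emph{Simulating a vertex without switches.} Create a man for each arc. For a vertex with incoming arcs $e_1,\dots,e_k$ and list $e'_1,\dots,e'_k$, create women $w_1,\dots,w_k$. Woman $w_j$ ranks $e_j,e_{j+1},\dots,e_k,e'_j$ in this order, and $e'_j$ is her resident. The list of $e_i$ ends with $w_1,\dots,w_i$, in this order. Since $w_i$ never rejects $e_i$, each incoming man who arrives is held by one of these women. So after any $j$ arrivals, exactly $w_1,\dots,w_j$ hold incoming men. Thus the $j$-th arrival frees $e'_j$, as in the network, and after all $k$ arrivals each $w_j$ holds her first choice.

\emph{Replacing the switches.} Replace each switch in the list of $v_i$ by three arcs in a fixed order, each leading to a new \emph{relay} vertex with one outgoing arc. Take a copy of the module for $F_L$. Identify its visitors, in order, with the men of the arcs out of the three relays. Identify $\ell_b$, for $b\in\{0,1\}$, with the man of the arc that came first in the switch when its bit was $b$, and identify $\ell_*$ with the man of a new arc into $v_i$. So each visitor's list now starts with a relay woman, and each leaver's list now ends with women of a vertex that is not a relay. All vertices are still balanced and have no switches, and we simulate them as above.

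The first two tokens sent into the copy emerge as they would from a switch whose bit is the value of $F_L$ on that copy. The next token finishes the copy, returns to $v_i$, and continues down its list. Every copy is eventually finished, because the list of $v_i$ ends with an arc to $z$. Moreover, the copy for switch $0$ is finished before the copy for switch $1$ starts. We may therefore merge these two copies by Lemma~\ref{lem:share}. A visitor of the first may be identified with a leaver of the second, but then the start and the end of his list belong to different vertices, so no woman is repeated. The result is a module for $F_{L+1}$, with the entries as visitors and the exits as leavers.

The number of women $N_L$ and the maximum list length $\lambda_L$ satisfy $N_{L+1}=32N_L+c_1$, $\lambda_0=3$ and $\lambda_{L+1}\le2\lambda_L+c_2$, where the constants $c_1,c_2$ do not depend on $N_0$. Hence $\lambda_L\le(c_2+3)2^L$. Choosing $N_0>8(c_2+3)^2$ gives $N_L>8\lambda_L^2$ for all $L$, as Lemma~\ref{lem:share} requires, and $N_L=O(32^L)$.
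\end{proof}

Let $\gamma=\log_{32}38>1.049$.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ there is an \smti\ instance, with strict lists for the women and ties of size at most two for the men, such that
\begin{enumerate}[(i)]
\item for every true profile, $2n$ interviews suffice offline to obtain a super-stable matching, and
\item every deterministic online strategy that obtains a super-stable matching conducts $\Omega(n^\gamma)$ interviews for some true profile.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the largest $L$ for which the module of Lemma~\ref{lem:module} has fewer than $n$ women. Delete the second and third visitors, and add agents with empty lists until there are $n$ on each side. For (i), choose a stable matching and let each man interview the women in the tie containing his partner.

For (ii), run the Gale--Shapley algorithm with the residents proposing first. The only man of the module left unmatched is $\ell_{F_L(x)}$, and so the same is true in every stable matching. A strategy that obtains a super-stable matching has therefore determined $F_L(x)$. Each pair lies in at most one tie, so each interview can be simulated by at most one query to $x$. By Lemma~\ref{lem:queries}, an adversary forces $38^L=\Omega(n^\gamma)$ interviews.
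\end{proof}

It follows that a polynomial dependence on $1/\eps$ cannot be avoided by a deterministic strategy.

\begin{corollary}
There is a constant $\eps_0>0$ such that, for $1/n\le\eps\le\eps_0$, a deterministic online strategy needs $\Omega(n\,\eps^{1-\gamma})$ interviews in the worst case to obtain an $\eps$-super-stable matching, even for \smti\ with ties of size at most two.
\end{corollary}
\begin{proof}
Let $r=\lfloor1/(4\eps)\rfloor$. Take $\lfloor n/r\rfloor\ge3\eps n$ disjoint copies of the instance of Theorem~\ref{thm:lower} with $r$ agents on each side, pad with agents with empty lists, and run a separate adversary in each copy. At least two thirds of the copies avoid $X$, and each of these receives $\Omega(r^\gamma)$ interviews.
\end{proof}

\section{Near-linear online strategies}
\label{sec:upper}
\subsection{Preliminaries}
Our strategy maintains a shrinking set $H\subseteq E$ and tests matchings in $H$. These matchings are computed from orders that rank interviewed candidates as highly as possible.

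Suppose that agent $a$ has interviewed $c_1\succ_a\dots\succ_a c_k$. Let $A_i$ consist of $c_i$ and the candidates that $a$ knows to be better than $c_i$. List $A_1$, then $A_2\setminus A_1$, and so on, and finally the candidates outside $A_k$, ordering each group consistently with the knowledge of $a$ by some fixed rule. We call the result the \emph{trial order} of $a$. It extends the knowledge of $a$, and every candidate placed before an interviewed candidate is known to be better than it. A \emph{trial matching} of $H$ is a matching that is stable in $H$ under the trial orders.

\begin{lemma}\label{lem:trial}
Let $e\in H$ be a very weak blocking pair of a trial matching $\nu$ of $H$, at the time when $\nu$ is computed. Then $e$ has not been interviewed. Moreover, $e$ consists of an agent $a$ matched in $\nu$ and a candidate that is incomparable with $\nu(a)$ in $p_a$.
\end{lemma}
\begin{proof}
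By stability, some member $a$ of $e$ places $\nu(a)$ before the other member $c$ in its trial order. As $e$ is a very weak blocking pair, $a$ does not know that $\nu(a)$ is better than $c$. Hence $a$ has not interviewed $c$. Since the trial order extends $p_a$, the candidates $c$ and $\nu(a)$ are incomparable in $p_a$.
\end{proof}

If we interview the very weak blocking pairs of each trial matching, then no pair blocks two of them. The average of several trial matchings is therefore nearly stable in a fractional sense. The next lemma says that such an average tells us where lists can safely be shortened.

A \emph{fractional matching} on $H$ is a function $y\colon H\to[0,1]$ such that, for each agent $a$, the total weight $y(a)$ of the pairs containing $a$ is at most $1$. Let $y(\succ_a e)$ be the total weight of the pairs that $a$ truly prefers to $e$. The \emph{shortfall} of $e=(m,w)\in H$ is
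\[
\sigma(e)=1-y(e)-y(\succ_m e)-y(\succ_w e).
\]
An agent \emph{cuts} its list by deleting from $H$ a final segment of its pairs, in its true order.

\begin{lemma}\label{lem:count}
Let $y$ be a fractional matching on $H$ such that $\sum_{e\in\nu}\sigma(e)\le\Delta$ for every matching $\nu\subseteq H$. Let $H'$ be obtained from $H$ when some of the men (possibly none) cut their lists, and let $y'$ be the restriction of $y$ to $H'$. Then
\[
\sum_{\text{men }m\notin S(H')}y'(m)\;+\sum_{\text{women }w\in S(H')}\bigl(1-y(w)\bigr)\;\le\;\Delta .
\]
The same holds with the roles of men and women exchanged.
\end{lemma}
\begin{proof}
Let $\nu$ be stable in $H'$. For every pair of $H'$, either its man has a pair in $\nu$ that is at least as good, or its woman has one that is strictly better. Consider $e=(m,w)\in\nu$. All pairs of $H$ that $m$ prefers to $e$ lie in $H'$, so his pairs in $H'$ that are no better than $e$ have weight $y'(m)-y(\succ_m e)$. The pairs of $w$ that are worse than $e$ have weight at most $y(w)-y(e)-y(\succ_w e)$. Therefore
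\[
\sum_{m}y'(m)\le\sum_{e=(m,w)\in\nu}\bigl(y'(m)+y(w)-1+\sigma(e)\bigr),
\]
and rearranging gives the claim.
\end{proof}

\subsection{The strategy}
Let $I$ have uncertainty at most $d$, let $0<\eps<1$, and set
\[
P=\lfloor2\log_2n\rfloor+1,\qquad K=\lceil24P/\eps\rceil,\qquad B=\lceil136\,dPK/\eps\rceil .
\]
The strategy \alg\ starts with $H=E$, an empty set $Z$ of \emph{withdrawn} agents, and an empty set $C$ of agents who have cut their lists. It runs $P$ \emph{phases}, each consisting of the following steps.
\begin{enumerate}
\item For $j=1,\dots,K$, carry out one round.
\begin{enumerate}[(a)]
\item Compute a trial matching $\nu_j$ of $H$.
\item \emph{Request} every pair of $\nu_j$, and every pair of $H$ that consists of an agent $a$ matched in $\nu_j$ and a candidate incomparable with $\nu_j(a)$ in $p_a$.
\item Add to $Z$ each agent that has appeared in more than $B$ requests since the strategy began, and delete its pairs from $H$.
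\item Interview the requested pairs that are still in $H$, unless they have already been interviewed.
\end{enumerate}
\item For $e\in H$, let $y(e)$ be the fraction of the $K$ rounds with $e\in\nu_j$. For $a\notin Z$, let $z(a)$ be the fraction in which $a$ was matched to an agent that is now in $Z$. Say that $a$ \emph{rejects} one of its pairs $e\in H$ if
\[
z(a)+y(\succ_a e)\ge1/2 .
\]
\item Choose the side of the market that rejects more uninterviewed pairs, taking the men in case of equality. Delete from $H$ all pairs rejected by that side, and add to $C$ each agent on that side who rejected a pair.
\end{enumerate}
Finally, the strategy returns a matching $\mu$ that is stable in $H$, together with the set $X=Z\cup(C\setminus S(H))$.

We first show that these steps can be carried out and that the output is correct.

\begin{lemma}\label{lem:know}
In Step 2, the pairs that $a$ rejects are determined by its knowledge. They form a final segment of its true order on $H$, and $a$ knows that each of them is worse than each of its other pairs in $H$.
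\end{lemma}
\begin{proof}
Let $e'\in H$ be a pair of $a$ with $y(e')>0$. Then $a$ has interviewed $e'$ and every pair of $H$ that is incomparable with $e'$ in $p_a$. So $a$ knows how $e'$ compares with each of its pairs in $H$, and $y(\succ_a e)$ can be computed. This quantity does not decrease as $e$ moves down the true order. If $a$ rejects $e$ but not $e''$, then $y(\succ_a e)>y(\succ_a e'')$. Hence some $e'$ with $y(e')>0$ satisfies $e''\succeq_a e'\succ_a e$, and $a$ knows both comparisons.
\end{proof}

\begin{lemma}\label{lem:halve}
In Step 2, every $e=(m,w)\in H$ has shortfall $\sigma(e)\le1/K+z(m)+z(w)$. Step 3 deletes at least half of the uninterviewed pairs of $H$.
\end{lemma}
\begin{proof}
If $e$ is a very weak blocking pair of $\nu_j$ when $\nu_j$ is computed, then by Lemma~\ref{lem:trial} it is interviewed for the first time in round $j$. So $e$ blocks at most one of $\nu_1,\dots,\nu_K$. In each other round, either $e\in\nu_j$ or a member $a$ of $e$ truly prefers $\nu_j(a)$. Such a round is counted in $y(e)$, in $y(\succ_a e)$ or in $z(a)$. This proves the first claim.

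If $e$ is still uninterviewed, then it belongs to no $\nu_j$ and blocks none. Thus
\[
z(m)+y(\succ_m e)+z(w)+y(\succ_w e)\ge1,
\]
and at least one member of $e$ rejects it.
\end{proof}

\begin{lemma}\label{lem:correct}
After the last phase $\mu$ can be computed, the members of $X$ are unmatched in $\mu$, and every very weak blocking pair of $\mu$ in $E$ contains a member of $X$.
\end{lemma}
\begin{proof}
Since $2^P>n^2$, Lemma~\ref{lem:halve} implies that every pair in the final $H$ has been interviewed. The true orders on $H$ are therefore known, so $\mu$ can be computed and has no very weak blocking pair in $H$. Withdrawn agents have no pairs in $H$, so no member of $X$ is matched.

Now let $e\in E\setminus H$ avoid $X$. Neither member of $e$ was withdrawn, so $e$ was deleted in Step 3 by a member $a\in C$. As $a\notin X$, it is matched in $\mu$, by a pair that survived this step. By Lemma~\ref{lem:know}, $a$ knows that this pair is better than $e$.
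\end{proof}

It remains to bound $|X|$. We track the set $S(H)$, which the strategy does not know, and show that the errors of the phases add up rather than multiply.

\begin{lemma}\label{lem:phase}
A phase in which $t$ agents are withdrawn increases $|C\setminus S(H)|$ by at most $12n/K+16t$.
\end{lemma}
\begin{proof}
Let $H_0$, $H_1$ and $H_2$ be the values of $H$ at the start of the phase, after Step 1 and after Step 3, and let $S_i=S(H_i)$. Assume without loss of generality that the men are chosen in Step 3, and let $C_0$ be the set of men who reject a pair. The increase is at most
\[
|S_0\setminus S_1|+|(S_1\cup C_0)\setminus S_2| .
\]

\emph{The first term is at most $4t$.} Take a stable matching of $H_0$ and delete the at most $t$ pairs that contain a withdrawn agent. This unmatches at most $2t$ agents. Regard what remains as a fractional matching on $H_1$. Shortfalls are at most $1$, and a pair has positive shortfall only if one of its members lost a partner. So Lemma~\ref{lem:count} applies with $\Delta=t$ and no cuts. Applied to each side, it shows that at most $t$ of the men and $t$ of the women who are still matched lie outside $S_1$.

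\emph{The second term is at most $12(n/K+t)$.} Each withdrawn agent has at most one partner per round, so $\sum_a z(a)\le t$. By Lemma~\ref{lem:halve}, the fractional matching $y$ of Step 2 satisfies the hypothesis of Lemma~\ref{lem:count} on $H_1$ with $\Delta=n/K+t$. We apply that lemma to $H_2$, and again with the sides exchanged and no cuts:
\begin{align*}
\sum_{m\notin S_2}y'(m)+\sum_{w\in S_2}\bigl(1-y(w)\bigr)&\le\Delta,\\
\sum_{m\in S_1}\bigl(1-y(m)\bigr)+\sum_{w\notin S_1}y(w)&\le\Delta .
\end{align*}
Add these two inequalities and $\sum_m z(m)\le\Delta$. Every term on the left is non-negative.

Let $M'$ be the set of men in $(S_1\cup C_0)\setminus S_2$, and let $W'$ be the set of women in $S_2\setminus S_1$. If $m\in M'\cap C_0$ and $e$ is the best pair that he rejects, then $y'(m)=y(\succ_m e)$, so he contributes at least $y'(m)+z(m)\ge1/2$. If $m\in M'\setminus C_0$, then $m\in S_1$ and $y'(m)=y(m)$, so he contributes at least $1$. Each woman in $W'$ contributes $1$. Hence $|M'|/2+|W'|\le3\Delta$.

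Each $S_i$ contains equally many men and women, so $S_1\setminus S_2$ contains at most $|M'|+|W'|$ women. The second term is thus at most $2|M'|+|W'|\le12\Delta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $I$ be an \smpi\ instance with uncertainty at most $d$, and let $0<\eps<1$. For every true profile, \alg\ returns an $\eps$-super-stable matching. It is deterministic, runs in time polynomial in $n$ and $1/\eps$, and conducts $O(dn\,\eps^{-1}\log^2n)$ interviews in $O(\eps^{-1}\log^2n)$ rounds. Each agent attends $O(d\,\eps^{-2}\log^2n)$ interviews.
\end{theorem}
\begin{proof}
There are $PK$ rounds. Each takes polynomial time and makes at most $n+2n(d-1)<2dn$ requests. By Step 1(c), no agent attends more than $B$ interviews. Each request involves two agents, so $|Z|\le4dnPK/B$. By Lemma~\ref{lem:phase},
\[
|X|\le\frac{12nP}{K}+17|Z|\le\frac{\eps n}{2}+\frac{68\,dnPK}{B}\le\eps n .
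\]
Lemma~\ref{lem:correct} completes the proof.
\end{proof}

\subsection{Unbounded ties and many-to-one markets}
If Step 1(c) is omitted, then $Z$ stays empty and the bound on $|X|$ does not involve $d$. This gives two extensions, in which we bound only the total number of interviews.

The first concerns large ties, which cost nothing if they are far from where agents are matched. For an \smti\ instance $I$, consider the instances obtained by deleting some final ties from the lists of at most $\eps n$ agents. Let $V_\eps(I)$ be the largest number of very weak blocking pairs, before any interview, of a matching that is stable in one of these instances for some true profile. Each such pair must be interviewed before the matching is super-stable. So $V_\eps(I)$ is at most the worst-case optimum of \minicrx\ over these instances.

\begin{theorem}\label{thm:ties}
There is a deterministic online strategy that, for every \smti\ instance $I$ and $0<\eps<1$, returns an $\eps$-super-stable matching after $O((n+V_\eps(I))\,\eps^{-1}\log^2n)$ interviews in $O(\eps^{-1}\log^2n)$ rounds. It runs in time polynomial in $n$ and $1/\eps$.
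\end{theorem}
\begin{proof}
Omit Step 1(c). In Step 1(b), request only $\nu_j$ and its very weak blocking pairs in $H$. In Step 2, let $a$ reject $e$ if its pairs in ties strictly better than that of $e$ have weight at least $1/2$.

Agents now reject whole ties, so Lemma~\ref{lem:know} holds, and an agent who rejects a pair retains weight at least $1/2$. A pair still blocks at most one trial matching. If a pair is uninterviewed, then in every round one of its members knew its partner to be better, and that partner must lie in a strictly better tie. So Lemma~\ref{lem:halve} holds, and Lemmas~\ref{lem:correct} and~\ref{lem:phase} follow as before.

Consider a round with trial matching $\nu$, and let $Y$ be the set of agents in $C$ that are unmatched in $\nu$. The trial orders agree with all interviews so far. Had they been the true orders, the earlier phases would have run identically, so Lemma~\ref{lem:phase} gives $|Y|\le\eps n$. Obtain $I_Y$ from $I$ by deleting, for each $a\in Y$, the best tie from which $a$ has deleted a pair and all later ties. Every pair of $H$ is acceptable in $I_Y$. Every other acceptable pair of $I_Y$ was deleted by an agent in $C\setminus Y$, whose partner in $\nu$ lies in a better tie. Hence $\nu$ is stable in $I_Y$ under the trial orders. Interviews never create very weak blocking pairs, so the round makes at most $n+V_\eps(I)$ requests.
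\end{proof}

The second extension is to markets in which a hospital may have several posts. An interview is between a resident and a hospital, and uncertainty is defined as before.

\begin{corollary}\label{cor:hr}
Consider a hospitals--residents market with at most $n$ residents, at most $n$ posts in total, and uncertainty at most $d$. For $0<\eps<1$, a deterministic online strategy can conduct $O(dn\,\eps^{-1}\log^2n)$ interviews, remove at most $\eps n$ residents and posts, and return an assignment that is stable in the remaining market under every profile consistent with the agents' knowledge.
\end{corollary}
\begin{proof}
Make each post an agent with the preferences of its hospital, and let all residents rank the posts of a hospital consecutively, in the same known order. Stable matchings of this one-to-one market give stable assignments of the original one~\cite{RS90}, and the same is true after residents and posts are removed. Run \alg\ without Step 1(c), simulating each interview with a post by an interview with its hospital. In one round, a matched resident requests posts of fewer than $d$ hospitals besides its own, and a matched post requests fewer than $d$ residents besides its own. So each round needs fewer than $2dn$ real interviews.
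\end{proof}

\section{Conclusion and Future Work}
\label{sec:conc}
We have shown that under bounded uncertainty an online strategy can certify stability for all but a small constant fraction of the agents, at a cost within $O(\log^2n)$ of the worst-case offline cost and with few interviews for each agent. For deterministic strategies, certifying stability for every agent is polynomially more expensive.

The main question left open is the exact cost of the latter task. For ties of size two it lies between $\Omega(n^{1.049})$ and the trivial $O(n^2)$, and our lower bound does not cover randomized strategies. We also do not know whether the logarithmic factors in Theorem~\ref{thm:main} are needed, or whether constantly many interviews per agent suffice for fixed $d$ and $\eps$. Finally, our strategy limits how many agents are removed but not which ones. It would be useful to have a randomized strategy under which each individual agent is removed with small probability.

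\end{document}
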